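# Banded companion forms of matrix polynomials with prescribed shifts of the minimal indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard companion forms of an $n\times n$ matrix polynomial $P(\lambda)$ of grade $m$ add a constant $\varepsilon$ to each right minimal index and a constant $\eta$ to each left minimal index, where $\varepsilon+\eta=m-1$. The classical banded forms have $\varepsilon\approx\eta$. The Frobenius forms preserve the minimal indices on one side, but have a full block row or column. We ask which shifts are compatible with a narrow band. Among the extended generalized Fiedler pencils (EGFPs) that invert no coefficient, the least block bandwidth for generic $P(\lambda)$ is $\lceil (m-1)/(2\min(\varepsilon,\eta)+2)\rceil$.

We show that this trade-off disappears outside the Fiedler-like family. Consider all $mn\times mn$ companion forms over $\mathbb C$ whose coefficient blocks are linear combinations of the identity and the coefficients of $P(\lambda)$. Every pair of shifts is attained by such a form with only four block diagonals. A block tridiagonal one exists if and only if $|\varepsilon-\eta|\le4$. Thus the least bandwidth in this class is determined for all shifts. We also construct operation-free companion forms of block bandwidth at most four for all shifts.

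**Key words.** Matrix polynomial, Linearization, Companion form, Fiedler pencil, Bandwidth, Minimal indices.

**AMS subject classifications.** 65F15, 15A18, 15A22

## 1. Introduction

The eigenvalues and minimal indices of a matrix polynomial are usually computed from a linearization. Let
$$P(\lambda)=\sum_{i=0}^m\lambda^iA_i,\qquad A_0,\dots,A_m\in\mathbb C^{n\times n},$$
be of grade $m\ge2$, which means that $A_m=0$ is allowed. An $mn\times mn$ pencil $L(\lambda)$ is a *linearization* of $P(\lambda)$ if it is unimodularly equivalent to $\operatorname{diag}(I_{(m-1)n},P(\lambda))$. It is *strong* if, in addition, $\lambda L(1/\lambda)$ is a linearization of $\lambda^mP(1/\lambda)$. A *companion form* is one formula that gives a strong linearization of every $P(\lambda)$, regular or singular [8].

Fiedler pencils and proper generalized Fiedler pencils (GFPs) are companion forms. They increase the right minimal indices by a constant $\varepsilon$ and the left ones by a constant $\eta$, and every pair with $\varepsilon+\eta=m-1$ occurs [2, 7]. The two Frobenius forms have the shifts $(m-1,0)$ and $(0,m-1)$.

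Banded forms go back to the penta-diagonal companion matrix of Fiedler [12] and the block tridiagonal pencil of Antoniou and Vologiannidis [1]. Eastman and Vander Meulen [11] found all sparse companion matrices that are permutationally similar to a penta-diagonal matrix. Das and Pillai [5] introduced the extended generalized Fiedler pencils (EGFPs), which contain the earlier Fiedler-like families. They gave criteria for an EGFP to be block tridiagonal or block penta-diagonal [5, Section 3.1] and, separately, a formula for its shifts [5, Theorem 5.2].

Both results of [5] are expressed through consecutions and inversions of index tuples. A narrow band needs short runs of them, while a small shift on one side needs long runs. This leads to a question that does not seem to have been raised: *must a banded companion form substantially shift the minimal indices on both sides?*

For EGFPs the answer is yes, but in general it is no. For $m=6$, the pencil
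$$\begin{bmatrix}
A_0+\lambda A_1&\lambda I&A_2-I&0&0&0\\
\lambda I&-I&A_3+\lambda(A_4-I)&I&0&0\\
0&-\lambda I&I+\lambda A_3&\lambda I&A_4-I&0\\
0&0&\lambda I&-I&A_5+\lambda(A_6-I)&I\\
0&0&0&-\lambda I&I+\lambda A_5&\lambda A_6\\
0&0&0&0&\lambda I&-I
\end{bmatrix}\tag{1.1}$$
is strictly equivalent to the first Frobenius form of every $P(\lambda)$. Hence it preserves all left minimal indices. The same pattern with four block diagonals works for every $m$.

We work with *affine* companion forms, in which each block of the two coefficients is a fixed linear combination of $I,A_0,\dots,A_m$. A coefficient may occur any number of times. For $\varepsilon+\eta=m-1$, we prove the following.

1. A proper EGFP with shifts $(\varepsilon,\eta)$ and block bandwidth at most $w$ exists if and only if $m-1\le2w(\min(\varepsilon,\eta)+1)$. Here $A_0$ and $A_m$ are assumed to be nonsingular (Theorem 3.2).
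2. There is always an affine companion form with shifts $(\varepsilon,\eta)$ and four block diagonals (Theorem 4.3). There is always an operation-free one of block bandwidth at most four (Theorem 4.4).
3. A block tridiagonal affine companion form with shifts $(\varepsilon,\eta)$ exists if and only if $|\varepsilon-\eta|\le4$. In that case it can be chosen operation free (Theorem 5.3).

The last two are the main results. The bandwidth criteria in [5, 11] concern families given by an explicit factorization or sparsity pattern. The same is true of the description of Fiedler-like pencils as permuted extended block Kronecker pencils in [3]. Our lower bound assumes no such structure. We do not treat entries that depend nonlinearly on the coefficients, which are allowed in [9].

Section 2 recalls the results that we use. Section 3 deals with EGFPs, Section 4 with the new banded forms, and Section 5 with the tridiagonal case. Two longer proofs are placed in the appendices.

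**Notation.** Blocks are $n\times n$, and $I:=I_n$. The *bandwidth* of a block matrix is the least $w$ such that its $(i,j)$ block vanishes whenever $|i-j|>w$. We write $\mathcal P_s$ for the space of complex polynomials in $\lambda$ of degree at most $s$. In statements about roots and divisibility its elements are regarded as binary forms of degree $s$, so that $\infty$ may be a root.

## 2. Preliminaries

**Definition 2.1.** A *template* is an $m\times m$ matrix with entries $f+\lambda f'$, where $f$ and $f'$ are complex affine functions of the indeterminates $a=(a_0,\dots,a_m)$. It is *operation free* if all $f,f'$ belong to $\{0,\pm1,\pm a_0,\dots,\pm a_m\}$. Substituting $A_i$ for $a_i$ and $I$ for $1$ gives a pencil $L(\lambda)$.

The template is an *affine companion form with shifts $(\varepsilon,\eta)$* if the following holds for every $n$ and every $n\times n$ polynomial $P(\lambda)$ of grade $m$. The pencil $L(\lambda)$ is a strong linearization of $P(\lambda)$, and its right (resp., left) minimal indices are those of $P(\lambda)$ increased by $\varepsilon$ (resp., $\eta$).

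For $n=1$ and $P=0$, the pencil has normal rank $m-1$, no finite or infinite eigenvalues, and minimal indices $\varepsilon$ and $\eta$. Hence $\varepsilon+\eta=m-1$. Transposing a template exchanges its shifts.

**Definition 2.2.** Let $\varepsilon+\eta=m-1$. An $m\times m$ block pencil $F(\lambda)$ is a *Kronecker pencil of type $(\varepsilon,\eta)$ for $P(\lambda)$* if $\varepsilon+1$ block columns can be labelled $0,\dots,\varepsilon$, and $\eta+1$ block rows can be labelled $0,\dots,\eta$, so that the following hold.

- (a) For each $l=1,\dots,\varepsilon$, one unlabelled block row has $\lambda I$ and $-I$ in the columns labelled $l-1$ and $l$, respectively, and zeros elsewhere.
- (b) For each $l=1,\dots,\eta$, one unlabelled block column has $\lambda I$ and $-I$ in the rows labelled $l-1$ and $l$, respectively, and zeros elsewhere.
- (c) $\sum_{i,j}\lambda^{i+j}F_{ij}(\lambda)=P(\lambda)$, where $F_{ij}$ is the block with row label $i$ and column label $j$.

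We call $F(\lambda)$ *normalized* if its first block row and first block column are both labelled $0$.

These are the block Kronecker pencils of [10], up to the order of the block rows and columns.

**Theorem 2.3** ([10, Theorems 3.3 and 3.6, and Section 4]). *A Kronecker pencil of type $(\varepsilon,\eta)$ for $P(\lambda)$ is a strong linearization of $P(\lambda)$. Its right and left minimal indices are those of $P(\lambda)$ increased by $\varepsilon$ and $\eta$, respectively.*

### 2.1. Index tuples and EGFPs

For $1\le j\le m-1$, the matrices $M_j(X)$ and $M_{-j}(X)$ are obtained from $I_{mn}$ by placing
$$\begin{bmatrix}X&I\\I&0\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0&I\\I&X\end{bmatrix},$$
respectively, in block rows and columns $m-j,\ m-j+1$. Further, $M_0(X):=\operatorname{diag}(I_{(m-1)n},X)$ and $M_{-m}(X):=\operatorname{diag}(X,I_{(m-1)n})$. Set $M^P_j:=M_j(-A_j)$ for $j\ge0$ and $M^P_{-j}:=M_{-j}(A_j)$ for $j\ge1$.

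A tuple as a subscript denotes the ordered product, and $\operatorname{rev}$ reverses a tuple. A tuple has the *successor infix property* (SIP) if $j+1$ occurs between any two occurrences of an index $j$.

**Definition 2.4** ([5]). Let $(\sigma,-\tau)$ be a permutation of $\{0,\dots,m\}$ with $0\in\sigma$ and $-m\in\tau$. Let $\sigma_1,\sigma_2$ consist of indices from $\sigma$, and $\tau_1,\tau_2$ of indices from $\tau$. Suppose that $(\sigma_1,\sigma,\sigma_2)$ and $(\tau_1,\tau,\tau_2)$ have the SIP. Then
$$M_{\tau_1}(Y_1)M_{\sigma_1}(X_1)\,(\lambda M^P_\tau-M^P_\sigma)\,M_{\sigma_2}(X_2)M_{\tau_2}(Y_2)$$
is a *proper EGFP* of $P(\lambda)$. The tuples of matrices $X_1,X_2,Y_1,Y_2$ are arbitrary, except that the matrices assigned to $0$ and $-m$ must be nonsingular.

The other EGFPs involve $A_0^{-1}$ or $A_m^{-1}$, so they do not exist for singular $P(\lambda)$. The middle factor $\lambda M^P_\tau-M^P_\sigma$ is a proper GFP, and it is operation free [2].

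**Theorem 2.5** ([2], [5, Theorem 5.2]). *Write $\tau=(\tau_l,-m,\tau_r)$ and set $\alpha:=(-\operatorname{rev}(\tau_l),\sigma,-\operatorname{rev}(\tau_r))$. Let $\eta$ be the number of consecutions of $\alpha$, that is, of indices $j\le m-2$ that precede $j+1$ in $\alpha$. Then the proper EGFP is a strong linearization with shifts $(m-1-\eta,\eta)$.*

## 3. Bandwidth of EGFPs with prescribed shifts

A *run* of $\sigma$ (resp., $-\tau$) is a set of consecutive integers from $\{1,\dots,m-1\}$ that occur in $\sigma$ (resp., $-\tau$) in increasing or in decreasing order. The next lemma is in the spirit of [5, Section 3.1]. It is proved in Appendix B.

**Lemma 3.1.** *Let $A_0$ and $A_m$ be nonsingular. If a proper EGFP of $P(\lambda)$ has bandwidth at most $w$, then every run of $\sigma$ or of $-\tau$ has at most $w$ elements.*

**Theorem 3.2.** *Let $\varepsilon+\eta=m-1$ and $w\ge1$, and let $A_0$ and $A_m$ be nonsingular. Then $P(\lambda)$ has a proper EGFP with shifts $(\varepsilon,\eta)$ and bandwidth at most $w$ if and only if*
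$$m-1\le2w\,(\min(\varepsilon,\eta)+1).\tag{3.1}$$
*If (3.1) holds, then one proper GFP has these properties for all $P(\lambda)$ of grade $m$.*

*Proof.* ($\Longrightarrow$) Mark each index of $\alpha$ by $\mathsf L$, $\mathsf S$ or $\mathsf R$, according as it comes from $\tau_l$, $\sigma$ or $\tau_r$. The consecutions cut $\{0,\dots,m-1\}$ into $\eta+1$ intervals, each of which occurs in $\alpha$ in decreasing order. Read in increasing order, each interval therefore consists of an $\mathsf R$-part, an $\mathsf S$-part and an $\mathsf L$-part, any of which may be empty. The first interval has no $\mathsf R$-part, since $0\in\sigma$.

Each $\mathsf S$-part, with $0$ removed, is a run of $\sigma$. Each $\mathsf L$-part, together with the $\mathsf R$-part of the next interval if there is one, occurs in $-\tau$ in increasing order. Thus $\{1,\dots,m-1\}$ is covered by $2(\eta+1)$ runs, and Lemma 3.1 gives $m-1\le2w(\eta+1)$. Reversing $\sigma$ and $\tau$ reverses $\alpha$ and keeps the runs, so the same bound holds for $\varepsilon$.

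($\Longleftarrow$) By reversal, we may assume that $\eta\le\varepsilon$. Then $2\eta\le m-1\le2w(\eta+1)$. So we can split $\{1,\dots,m-1\}$ into successive intervals $G_0,G_1,\dots,G_{2\eta+1}$ of size at most $w$, of which only the first and the last may be empty.

Let $\sigma$ list $\{0\}\cup G_0\cup G_2\cup\cdots$ in decreasing order. Let $-\tau$ list $G_1\cup G_3\cup\cdots\cup\{m\}$ in increasing order. The consecutions of $\alpha$ are the largest elements of $G_1,G_3,\dots,G_{2\eta-1}$, so there are $\eta$ of them. Both $M^P_\sigma$ and $M^P_\tau$ are direct sums of matrices with at most $w+1$ block rows. $\square$

In particular, a proper EGFP that preserves the left minimal indices has bandwidth at least $(m-1)/2$ for generic $P(\lambda)$.

## 4. Low bandwidth companion forms for all shifts

The Frobenius form acts on $\Lambda:=[I,\lambda I,\dots,\lambda^{m-1}I]^T$ and sums all the terms of $P(\lambda)$ in one block row. Our idea is to keep only the even entries of $\Lambda$, and to store partial sums in the odd ones.

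In this section $m=1$ is allowed, and block rows and columns are numbered $0,\dots,m-1$. Let $E_j$ be block row $j$ of $I_{mn}$. Set $R_j:=\lambda E_{j-1}-E_j$ for $1\le j\le m-1$, and $R_j:=0$ otherwise. For $0\le i\le m$, set
$$N_i:=\begin{cases}E_i&\text{if $i$ is even and }i<m,\\ \lambda E_{i-1}&\text{if $i$ is odd or }i=m.\end{cases}$$

A tuple $q=(q_0,\dots,q_m)$ of even integers in $[0,m-1]$ is *admissible* if $q_0=0$ and $q_i\le i-2$ for all even $i\ge2$. Define $H_q(\lambda)$ as the pencil whose block row $j$ is
$$\begin{cases}R_{j+2}-R_j+\sum_{i:\,q_i=j}A_iN_i&\text{for even }j,\\[2pt] R_j-R_{j+2}+\sum_{i:\,q_i=j+1}A_iN_{i-1}&\text{for odd }j.\end{cases}\tag{4.1}$$

Let $C(\lambda)$ have the block rows $[A_0,\dots,A_{m-2},A_{m-1}+\lambda A_m]$, $R_1,\dots,R_{m-1}$. This is the first Frobenius form with its block rows and columns reordered. It is a normalized Kronecker pencil of type $(m-1,0)$.

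We write $H\approx F$ if $HV=UF$ for nonsingular constant matrices $U,V$ with $E_0V=E_0$ and $UE_0^T=E_0^T$.

**Proposition 4.1.** *If $q$ is admissible, then $H_q(\lambda)\approx C(\lambda)$ for every $P(\lambda)$.*

*Proof.* For odd $j\ge1$, set $S_j:=\sum_{i:\,q_i>j}\lambda^{i-1}A_i$. Note that $S_j=0$ for $j\ge m-1$. Let $v$ be the block column with
$$v_j:=\lambda^jI\quad(j\text{ even}),\qquad v_j:=\lambda^jI+S_j\quad(j\text{ odd}).$$
Then $N_iv=\lambda^iI$ for all $i$. For all odd $j$, we have $R_jv=-S_j$ and $R_{j+1}v=\lambda S_j$. Hence block $j$ of $H_qv$ equals
$$\begin{aligned}
\lambda S_1+\textstyle\sum_{q_i=0}\lambda^iA_i&=P(\lambda)&&\text{for }j=0,\\
\lambda(S_{j+1}-S_{j-1})+\textstyle\sum_{q_i=j}\lambda^iA_i&=0&&\text{for even }j\ge2,\\
S_{j+2}-S_j+\textstyle\sum_{q_i=j+1}\lambda^{i-1}A_i&=0&&\text{for odd }j.
\end{aligned}$$

Write $v=V\Lambda$ with $V$ constant. The even block rows of $V$ are those of $I_{mn}$. By admissibility, an odd power $\lambda^{i-1}$ occurs in $S_j$ only if $j<q_i\le i-2$. So the part of $V$ in the odd block rows and columns is unit upper triangular, and $V$ is nonsingular.

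We now follow the ansatz argument of [6, 13]. We have $(H_qV-C)\Lambda=0$. Comparing coefficients shows that a pencil with one block row that annihilates $\Lambda$ has the form $\sum_jZ_jR_j$ with constant matrices $Z_j$. Therefore
$$H_qV=UC,\qquad U=\begin{bmatrix}I&*\\0&Z\end{bmatrix}.$$

It remains to show that $Z$ is nonsingular. Consider the part of $H_q(0)$ in block rows and columns $1,\dots,m-1$. Its even rows vanish in the odd columns. Its even–even part is upper triangular with diagonal blocks $I$, by admissibility. Its odd–odd part is upper triangular with diagonal blocks $-I$. So block rows $1,\dots,m-1$ of $H_q(0)$ have full row rank, and $Z$ is nonsingular. $\square$

To reach the other shifts, we use the step that generates the tridiagonal pencil of [1]. Write $P(\lambda)=A_0+\lambda A_1+\lambda^2Q(\lambda)$. For a pencil $H$ with $m-2\ge1$ block rows, and $E_0$ of the matching size, define
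$$\mathcal B(H):=\begin{bmatrix}A_0+\lambda A_1&\lambda I&0\\ \lambda I&0&-E_0\\0&-E_0^T&H\end{bmatrix}.$$

**Lemma 4.2.** *Let $F$ be a normalized Kronecker pencil of type $(\varepsilon,\eta)$ for $Q(\lambda)$. Then $\mathcal B(F)$ is a normalized Kronecker pencil of type $(\varepsilon+1,\eta+1)$ for $P(\lambda)$. If $H\approx F$, then $\mathcal B(H)\approx\mathcal B(F)$.*

*Proof.* Give the label $0$ to the new first block row and column, and increase all old labels by one. For the second claim, use $\operatorname{diag}(I_{2n},U)$ and $\operatorname{diag}(I_{2n},V)$. $\square$

**Theorem 4.3.** *For all $\varepsilon,\eta\ge0$ with $\varepsilon+\eta=m-1$, there is a block penta-diagonal affine companion form with shifts $(\varepsilon,\eta)$ whose nonzero blocks lie on four consecutive block diagonals. Every block of its two coefficients is $0$, $\pm I$, $A_i$ or $A_i-I$.*

*Proof.* Take $q_0=0$ and $q_i=2\lfloor(i-1)/2\rfloor$ for $i\ge1$. This tuple is admissible. Block row $j$ of (4.1) then involves only $R_j$, $R_{j+2}$, $N_{j+1}$ and $N_{j+2}$, and also $N_0$ if $j=0$. So it is supported in block columns $j-1,\dots,j+2$, and its blocks are as stated.

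By transposition, we may assume that $\eta\le\varepsilon$. Form this $H_q$ for the polynomial $\sum_i\lambda^iA_{2\eta+i}$ of grade $m':=\varepsilon-\eta+1$, and apply $\mathcal B$ to it $\eta$ times. The band does not grow. By Proposition 4.1 and Lemma 4.2, the result is strictly equivalent to a Kronecker pencil of type $(\varepsilon,\eta)$ for $P(\lambda)$. Now apply Theorem 2.3. $\square$

For $(\varepsilon,\eta)=(5,0)$ this construction gives (1.1).

### 4.1. Operation-free forms

The differences $A_i-I$ can be avoided with a band that is wider, but still independent of $m$.

**Theorem 4.4.** *For all $\varepsilon,\eta\ge0$ with $\varepsilon+\eta=m-1$, there is an operation-free companion form with shifts $(\varepsilon,\eta)$ and bandwidth at most $4$.*

*Proof.* Assume that $\eta\le\varepsilon$, and set $m':=\varepsilon-\eta+1$. If $m'\le6$, then $m-1\le2\eta+5$, and Theorem 3.2 provides a GFP with $w=4$. Otherwise, by Lemma 4.2, it suffices to find an operation-free $H\approx C$ of bandwidth at most $4$ for each $m\ge7$.

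Let $m^*\ge6$ be the largest even integer not exceeding $m-1$. Take
$$q_i:=\max(i-4,0)\quad(i\text{ even}),\qquad q_i:=\min(i+3,m^*)\quad(i\text{ odd}).$$
Call $l-j$ the *offset* of the block $(j,l)$. The terms of (4.1) have the following offsets.

| Terms | In the constant coefficient | In the coefficient of $\lambda$ |
|---|---|---|
| $\pm I$ | $0,\ 2$ | $-1,\ 1$ |
| $A_i$, $i$ odd | $-3,\ -1,\ 1$ | $-4,\ -2,\ 0$ |
| $A_i$, $i\ge4$ even | $4$ | $3$ |

Distinct $N_i$ occupy distinct places, and $A_0$ stands alone because $R_0=0$. So the only sum in $H_q$ is $A_2-I$, in the block $(0,2)$.

Add block column $3$ to block column $2$. This changes only the blocks $(j,2)$ with $j=1,2,3,4$. They become $(1-\lambda)I$, $(1+\lambda)I$, $(\lambda-1)I$ and $-\lambda I$. Next add block row $1$ to block row $0$, which becomes
$$[\,A_0+\lambda I,\ \ (\lambda-1)I,\ \ A_2-\lambda I,\ \ I,\ \ A_4+\lambda A_6,\ \ 0,\ \dots,\ 0\,].$$
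The resulting pencil $H$ is operation free, has bandwidth at most $4$, and satisfies $H\approx H_q\approx C$. $\square$

## 5. Block tridiagonal companion forms

**Proposition 5.1.** *If $\varepsilon+\eta=m-1$ and $|\varepsilon-\eta|\le4$, then there is an operation-free block tridiagonal companion form with shifts $(\varepsilon,\eta)$.*

*Proof.* The pencils
$$[A_0+\lambda A_1],\qquad\begin{bmatrix}A_0+\lambda A_1&\lambda A_2\\ \lambda I&-I\end{bmatrix},\qquad\begin{bmatrix}A_0+\lambda A_1&A_2+\lambda A_3&0\\ \lambda I&0&-I\\0&-I&\lambda I\end{bmatrix}$$
are normalized Kronecker pencils of types $(0,0)$, $(1,0)$ and $(2,0)$. The column labels of the last one are $0,2,1$. Repeated use of Lemma 4.2 gives block tridiagonal normalized Kronecker pencils of all types with $\varepsilon-\eta\in\{0,1,2\}$.

Let $F$ be such a pencil for $Q(\lambda)$, where $P=A_0+\lambda A_1+\lambda^2Q$. Then
$$\begin{bmatrix}-I&\lambda I&0\\ \lambda I&0&-E_0\\0&E_0^T(A_0+\lambda A_1)&F\end{bmatrix}$$
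is a block tridiagonal Kronecker pencil of type $(\varepsilon+2,\eta)$ for $P(\lambda)$. To see this, label the new block columns $1,0$, increase the old column labels by two, and keep the row labels. This gives the differences $3$ and $4$. Theorem 2.3 and transposition finish the proof. $\square$

For the converse we need the structure of an arbitrary tridiagonal template $T$ with
$$\det T=p:=\sum_{i=0}^ma_i\lambda^i.$$
From now on, rows and columns are numbered $1,\dots,m$. We write $d_j:=T_{jj}$, $b_j:=T_{j,j+1}$, $c_j:=T_{j+1,j}$ and $\pi_j:=b_jc_j$. The following result says that, at $a=0$, the alternating zeros of the pencil of [1] are forced, except for two rows at each end. Its proof is given in Appendix A.

**Proposition 5.2.** *Let $m\ge6$, and let $T$ be a tridiagonal template with $\det T=p$. After constant row and column operations that preserve these properties, there is a set $J=\{s,s+2,\dots,t\}$ with $s\le3$ and $t\ge m-2$ such that the following hold at $a=0$.*

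- *(a) $d_{i+1}=0$ for all $i\in J\setminus\{t\}$.*
- *(b) The cofactor of $d_s$ is nonzero.*
- *(c) For $i<l$ in $J$, the forms $\pi_i,\pi_{l-1}\in\mathcal P_2$ are nonzero and have no common root.*

**Theorem 5.3.** *Let $\varepsilon+\eta=m-1$. A block tridiagonal affine companion form with shifts $(\varepsilon,\eta)$ exists if and only if $|\varepsilon-\eta|\le4$. In that case it can be chosen operation free.*

*Proof.* ($\Longleftarrow$) This is Proposition 5.1.

($\Longrightarrow$) We may assume that $m\ge6$. Let $T$ be the template and take $n=1$. For each complex $a\ne0$ we have $\det T=\gamma(a)p$ with $\gamma(a)\ne0$. Every $a_i\gamma(a)$ is a polynomial in $a$, so $\gamma$ is a polynomial. It has no zeros away from the origin, so it is constant. After scaling one row, $\det T=p$, and Proposition 5.2 applies.

Set $a=0$. The pencil now has normal rank $m-1$ and a minimal left null vector $u$ of degree $\eta$. The rows of its adjugate are multiples of $u^T$, so $u_s\ne0$ by (b). By (a), column $i+1$ gives
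$$b_iu_i+c_{i+1}u_{i+2}=0\qquad(i\in J\setminus\{t\}).$$
Hence $(u_i)_{i\in J}$ is a nonzero rational multiple of the vector of forms
$$f_i:=(-1)^{(i-s)/2}\prod_{l\in J,\ l<i}b_l\prod_{l\in J,\ l>i}c_{l-1}\in\mathcal P_{(t-s)/2}.$$

These forms have no common root. Indeed, at a root of $f_t$ there is a least $i\in J\setminus\{t\}$ for which $b_i$ vanishes, and then $f_i$ does not vanish there, by (c). So the multiplier is itself a form, and
$$\eta\ge(t-s)/2\ge(m-5)/2.$$
Thus $\varepsilon-\eta=m-1-2\eta\le4$. Transposition gives $\eta-\varepsilon\le4$. $\square$

A triangular template cannot have determinant $p$, because $p$ is irreducible as a form in $a$ and the homogeneous coordinates of $\lambda$. So Theorems 4.3 and 5.3 give the following.

**Corollary 5.4.** *Let $m\ge2$ and $\varepsilon+\eta=m-1$. The least bandwidth of an affine companion form with shifts $(\varepsilon,\eta)$ is $1$ if $|\varepsilon-\eta|\le4$, and $2$ otherwise. The least number of consecutive block diagonals is three and four, respectively.*

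**Remark 5.5.** For operation-free forms with $|\varepsilon-\eta|>4$, the least bandwidth is $2$, $3$ or $4$. By Theorem 3.2 it is $2$ when $m-1\le4(\min(\varepsilon,\eta)+1)$. We have not determined it in the remaining cases.

## Appendix A. Proof of Proposition 5.2

By a *minor on an interval* we mean the principal minor on a set of consecutive indices. The empty minor is $1$. The first lemma is a matrix version of Cohn's reduction of products of elementary $2\times2$ matrices to standard form [4].

**Lemma A.1.** *Let $S$ be a tridiagonal matrix over a polynomial ring with coefficient field $\mathbb K$, with diagonal entries $h_1,\dots,h_r$. Suppose that its sub- and superdiagonal entries are nonzero constants and that $\det S$ is not constant.*

- *(a) There is an index $i$ such that the minor on $[i+1,r]$ is a nonzero constant, and the minor on $[1,i-1]$ is nonzero and of smaller degree than $\det S$.*
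- *(b) If $\det S$ has degree one, then $\det S\in\mathbb K+\sum_{i\in J}\mathbb Kh_i$ for a set $J$ such that the minor strictly between any two successive elements of $J$ is zero. In particular, $J$ contains no two consecutive integers.*

*Proof.* We use induction on $r$. In this proof, $\pi_j$ denotes the product of the entries $(j,j+1)$ and $(j+1,j)$ of $S$.

Suppose that no $h_l$ is constant. Then the degree of the minor on an interval is the sum of the degrees of its diagonal entries. So $i=r$ works in (a), and $r=1$ in (b). Now suppose that some $h_l$ is constant.

*Case-I: $h_l\ne0$.* Pass to the Schur complement of $h_l$. It is a matrix of the same kind, and its diagonal entries differ from the $h_j$, $j\ne l$, by constants. Minors on intervals containing $l$ are divided by $h_l$. Minors on intervals avoiding $l-1,l,l+1$ are unchanged. So the index $i$ and the set $J$ given by induction work for $S$.

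*Case-II: $h_l=0$ and $l\in\{1,r\}$.* Delete the index $l$ and its neighbour. Minors on intervals containing both are divided by $-\pi_1$ or $-\pi_{r-1}$. Again $i$ and $J$ carry over.

*Case-III: $h_l=0$ and $1<l<r$.* Merge $l-1,l,l+1$ into one index with diagonal entry $\pi_lh_{l-1}+\pi_{l-1}h_{l+1}$. Let the off-diagonal products on its two sides, where present, be $\pi_{l-2}\pi_l$ and $\pi_{l-1}\pi_{l+1}$. By the three-term recurrence, minors on intervals containing $l-1,l,l+1$ only change sign.

If the merged index belongs to $J$, replace it by $l-1$ and $l+1$. If it is the index $i$, replace it by $l+1$. This is valid because the minor on $[1,l]$ is $-\pi_{l-1}$ times the minor on $[1,l-2]$. $\square$

### A.1. Off-diagonal entries that depend on the coefficients

Let $T$ be as in Proposition 5.2. Let $K_{i,j}$ be its minor on $[i,j]$, and set $K_j:=K_{1,j}$ and $K'_j:=K_{j+1,m}$. We use the classical continuant identities, valid for $1\le j<i\le m$:
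$$K_{j+1}=d_{j+1}K_j-\pi_jK_{j-1},\qquad p=K_jK'_j-\pi_jK_{j-1}K'_{j+1},\tag{A.1}$$
$$K_{i-1}K'_j-K_{j+1,i-1}\,p=\pi_j\cdots\pi_{i-1}K_{j-1}K'_i.\tag{A.2}$$
Since $p$ is irreducible, (A.1) shows that all $\pi_j$, $K_j$ and $K'_j$ are nonzero.

Let $\mathbb K$ be the algebraic closure of $\mathbb C(\lambda)$. We regard the entries of $T$ as affine functions on $\mathbb K^{m+1}$, and *degree* now means degree in $a$. A polynomial is *fixed* if it is independent of $a$, and *variable* otherwise. The pair $b_j,c_j$ is *edge $j$*. It is fixed if both entries are fixed, and variable otherwise.

The linear part of an entry $g$ is $\phi+\lambda\psi$, where $\phi,\psi$ are complex linear forms in $a$. Set $\mathcal V(g):=\operatorname{span}_{\mathbb C}(\phi,\psi)$ and $\rho(g):=\dim\mathcal V(g)\le2$. Since $p\ne0$ for every nonzero complex $a$, we have the following counting principle.

> (C) If $p$ is a $\mathbb K$-linear combination of the linear parts of entries $g_1,\dots,g_k$, then $\mathcal V(g_1)+\dots+\mathcal V(g_k)$ has dimension $m+1$.

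As $m\ge6$, it follows that $p$ is not constant on a nonempty set defined by the vanishing of one or two entries.

Let $g$ be a variable entry of edge $j$. On the hyperplane $g=0$ we have $p=K_jK'_j$, so exactly one of the two factors is a nonzero constant there. We call $g$ a *left entry* if this factor is $K_j$, and a *right entry* otherwise. Reversing the order of the rows and columns exchanges the two notions.

Suppose that left entries exist. Let $g$ be one, on an edge $j$ with $j$ as large as possible. Let $j'>j$ be the first edge having an entry $g'$ that vanishes somewhere on $g=0$. Then $g'$ is a right entry. If there is no such edge, set $j':=m$ and $g':=0$. Define
$$\mathcal H:=\{a\in\mathbb K^{m+1}:g=g'=0\}\ne\emptyset.$$

On $\mathcal H$ we have $p=K_j\,K_{j+1,j'}\,K'_{j'}$. The two outer factors are nonzero constants there, and so are the entries of the edges strictly between $j$ and $j'$. Apply Lemma A.1(b) to the middle block, restricted to $\mathcal H$. It gives a set $J\subset[j+1,j']$ such that $p$ is a combination of the linear parts of $g$, $g'$ and the $d_i$ with $i\in J$. By (C),
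$$m+1\le\rho(g)+\rho(g')+\sum_{i\in J}\rho(d_i)\le\rho(g)+\rho(g')+j'-j+1.\tag{A.3}$$
If equality holds throughout, then $J=\{j+1,j+3,\dots,j'\}$, each $d_i$ with $i\in J$ has $\rho(d_i)=2$, and the sum of the spaces in (C) is direct.

**Lemma A.2.**

- *(a) Left entries lie on edges $1,2$, and right entries lie on edges $m-2,m-1$.*
- *(b) If edges $2$ and $m-2$ are both variable, then all their variable entries vanish at $a=0$.*

*Proof.* By symmetry, it suffices to consider the entry $g$ chosen above.

Suppose that $\rho(g)=2$. The complex points of $g=0$ form an affine subspace of dimension $m-1$ of $\mathbb C^{m+1}$, which we identify with $\mathcal P_m$. On this subspace $K_j$ equals one nonzero form $\kappa\in\mathcal P_j$. So the subspace lies in $\kappa\mathcal P_{m-j}$, which has dimension $m-j+1$. Hence $j\le2$. If $j=2$, the subspace equals $\kappa\mathcal P_{m-2}$, and so it contains $0$.

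Suppose that $\rho(g)=1$. Then (A.3) gives $j\le1+\rho(g')-(m-j')\le2$. This completes (a).

For (b), it remains to exclude the case in which $\rho(g)=1$, $j=2$, and edge $m-2$ has a variable entry $g''$. In this case $j'=m-1$, and equality holds in (A.3). So the linear parts of $g$, $g'$ and $d_{m-1}$ are independent over $\mathbb K$.

By the choice of $j'$, the entry $g''$ has no zero on $g=0$. Its linear part is therefore a nonzero multiple of that of $g$. Thus the set $g''=g'=0$ is nonempty, and $d_{m-1}$ is not constant on it. But $g'$ and $g''$ are right entries. Hence on this set both $K'_{m-1}=d_m$ and $K'_{m-2}=d_{m-1}d_m$ are nonzero constants, a contradiction. $\square$

### A.2. Diagonal entries with a fixed cofactor

We call $i$ a *pivot* if $K_{i-1}$ and $K'_i$ are both fixed.

**Lemma A.3.** *If edge $m-2$ is fixed, then $T$ has a pivot, possibly after adding complex multiples of the last row and column to the preceding row and column.*

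*Proof.* Let $j\le2$ be the last edge with a left entry, and let $j:=0$ if there is none. Then $K'_j$ is variable, and edges $j+1,\dots,m-2$ are fixed.

*Case-I: edge $m-1$ is fixed, or $d_m$ is fixed.* If edge $m-1$ is fixed, apply Lemma A.1(a) to the block on $[j+1,m]$. Otherwise, apply it to the Schur complement of $d_m=K'_{m-1}\ne0$ in that block. In both situations we obtain $i>j$ such that $K'_i$ and edges $j+1,\dots,i-1$ are fixed, and
$$\deg K_{j+1,i-1}<\deg K'_j.\tag{A.4}$$
We claim that $K_{i-1}$ is fixed. For $j=0$ this is (A.4). So let $j\ge1$, and suppose that $K_{i-1}$ is variable.

For $l<i$, each entry of edge $l$ is fixed or left. Hence $\pi_l$ and $K_l$ have no common zero in $\mathbb K^{m+1}$. At a common zero of $p$ and $K_{i-1}$, the identities (A.1) would then give, in turn, $K_{i-2}=0$, $K_{i-3}=0$, and finally $K_0=0$. This is absurd. So $K_{i-1}$ has no zero on the hyperplane $p=0$, and it is constant there. Consequently $p$ divides the homogeneous part of highest degree of $K_{i-1}$.

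By (A.4), the first term on the left of (A.2) has larger degree than the second. Hence $p$ also divides the part of highest degree of $\pi_jK_{j-1}$. As $j\le2$, this polynomial is $b_1c_1$ or $b_2c_2d_1$. So $p$ is proportional to the linear part of one entry, which contradicts (C).

*Case-II: $d_m$ is variable.* The entries of edge $m-1$ are fixed or right, so they have no zero on $d_m=0$. Thus
$$b_{m-1}=\mu d_m+\kappa,\qquad c_{m-1}=\mu'd_m+\kappa',$$
where $\mu,\mu',\kappa,\kappa'\in\mathbb K$ and $\kappa\kappa'\ne0$.

Subtract $\mu$ times row $m$ from row $m-1$, and $\mu'$ times column $m$ from column $m-1$. The new matrix $\widetilde T$ is tridiagonal, and its last edge is fixed. It has the same minors $K'_l$ as $T$ for all $l$, and it differs from $T$ only in the last $2\times2$ block. So the argument of Case-I applies to $\widetilde T$ and gives a pivot $i$. If $i<m$, then $i$ is also a pivot of $T$.

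If $i=m$, then $p=d_m\widetilde K_{m-1}-\kappa\kappa'K_{m-2}$ with $\widetilde K_{m-1}$ fixed. The linear part of $K_{m-2}$ maps $\mathbb C^{m+1}$ into $\mathcal P_{m-2}$. So $p$ vanishes on a complex subspace of codimension at most $\rho(d_m)+m-1$, which forces $\rho(d_m)=2$.

The linear part of $d_m$ then takes the values $1$ and $\lambda$ at suitable complex points. Comparing with the linear part of $b_{m-1}$ gives $\mu,\lambda\mu\in\mathcal P_1$, so $\mu\in\mathbb C$. Likewise $\mu'\in\mathbb C$. We may therefore replace $T$ by the template $\widetilde T$. $\square$

**Lemma A.4.** *If $i\ge4$ is a pivot, then edges $i-2$ and $i-1$ are fixed, $d_{i-1}=0$, and $i-2$ is a pivot.*

*Proof.* Since $K_{i-1}$ is fixed, a variable entry of edge $i-1$ would be a left entry. So this edge is fixed, by Lemma A.2(a). Consider the linear map
$$\mathcal P_{i-2}\longrightarrow\mathcal P_m/K_{i-1}\mathcal P_{m-i+1},\qquad f\longmapsto-\pi_{i-1}K'_if.$$
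By (A.1), it sends $K_{i-2}$ to the class of $p$ for every complex $a$. So it is onto. Both spaces have dimension $i-1$, so it is bijective. It follows that $a\mapsto K_{i-2}$ is a linear map of $\mathbb C^{m+1}$ onto $\mathcal P_{i-2}$, of rank $i-1\ge3$.

Now use
$$K_{i-1}=d_{i-1}K_{i-2}-\pi_{i-2}K_{i-3}.\tag{A.5}$$
If an entry $g$ of edge $i-2$ were variable, then $K_{i-2}$ would be constant on $g=0$. It would then be a multiple of the linear part of $g$, and have rank at most two. So edge $i-2$ is fixed.

Setting $a=0$ in (A.5) shows that the form $\pi_{i-2}$ divides $K_{i-1}$. Hence it divides $d_{i-1}K_{i-2}$ for every complex $a$. For generic $a$, the form $K_{i-2}$ is coprime to $\pi_{i-2}$. Then the quadratic form $\pi_{i-2}$ divides the linear form $d_{i-1}$, and so $d_{i-1}=0$ identically. Finally, $K_{i-3}=-K_{i-1}/\pi_{i-2}$ and $K'_{i-2}=-\pi_{i-1}K'_i$ are fixed. $\square$

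### A.3. The proof of Proposition 5.2

*Case-I: edge $2$ or edge $m-2$ is fixed.* Lemma A.3 or its mirror image gives a pivot. Apply Lemma A.4 and its mirror image repeatedly. We obtain a set of pivots $J=\{s,s+2,\dots,t\}$ with $s\le3$ and $t\ge m-2$. Moreover, edges $s,\dots,t-1$ are fixed, and $d_{i+1}=0$ identically for $i\in J\setminus\{t\}$. This gives (a) and (b).

Let $i<l$ belong to $J$. Then $K_{i+1,l-1}=0$, because $d_{i+1}=d_{i+3}=\dots=d_{l-1}=0$. At a common root of $\pi_i$ and $\pi_{l-1}$, this minor is a factor of $\det T$. So $p$ would vanish at that point for every complex $a$, which is impossible. This gives (c).

*Case-II: edges $2$ and $m-2$ are both variable.* By Lemma A.2, edges $3,\dots,m-3$ are fixed. In the construction leading to (A.3), we have $j=2$, $j'=m-2$ and $0\in\mathcal H$. Equality holds in (A.3), so $J=\{3,5,\dots,m-2\}$. By Lemma A.1(b), $d_4=d_6=\dots=d_{m-3}=0$ on $\mathcal H$. This gives (a).

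Let $\kappa,\kappa'\in\mathcal P_2$ be the nonzero values of $K_2$ and $K'_{m-2}$ on $\mathcal H$. At $a=0$, the cofactor of $d_3$ is $\pm\kappa\kappa'\pi_4\pi_6\cdots\pi_{m-3}\ne0$. This gives (b).

The complex points of $\mathcal H$ form a subspace of dimension at least $m-3$, on which $p=\kappa\kappa'K_{3,m-2}$. So $K_{3,m-2}$ takes every value in $\mathcal P_{m-4}$ on this subspace. Now (c) follows as in Case-I, with $K_{3,m-2}$ in place of $p$. $\square$

## Appendix B. Proof of Lemma 3.1

Let $\theta$ be $(\tau_1,\sigma_1,\sigma,\sigma_2,\tau_2)$ or $(\tau_1,\sigma_1,\tau,\sigma_2,\tau_2)$, with the indices $0$ and $-m$ deleted. The deleted indices contribute nonsingular block diagonal factors to the corresponding coefficient of the EGFP. We need two properties of $\theta$.

First, $\theta$ has the SIP. Indeed, an index that occurs in both $\tau_1$ and $\tau_2$ also occurs in $\tau$. So its successor occurs at least twice in between, and at most once in $\tau$. The same applies to $\sigma_1$ and $\sigma_2$.

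Second, $j$ and $-(j+1)$ never both occur in $\theta$ for $j\ge1$. This is because the successor of an index of $\sigma_1$ or $\sigma_2$ lies in $\sigma$, and the successor of an index of $\tau_1$ or $\tau_2$ lies in $\tau$.

Place tokens at the positions $0,\dots,m-1$. Read $\theta$ from left to right, and let the index $\pm j$ exchange the tokens at $j-1$ and $j$. By the two properties, a token that has moved up under a positive index $j$ can next be moved only by $j+1$. So it never moves down again. Likewise, a token that has moved down under a negative index never moves up again. Hence no two tokens are exchanged twice. In other words, $\theta$ gives a reduced word for a permutation, whose block permutation matrix we denote by $\Pi$.

Let $\mathcal U$ be the group of nonsingular block upper triangular matrices. We have $M_{\pm j}(X)\in\mathcal U\,M_j(0)\,\mathcal U$ for $1\le j\le m-1$. The standard multiplication rule for Bruhat cells says that
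$$\Pi'\,\mathcal U\,M_j(0)\subset\mathcal U\,\Pi'M_j(0)\,\mathcal U$$
whenever the block permutation $\Pi'M_j(0)$ has more inversions than $\Pi'$. To check it for blocks, write an element of $\mathcal U$ as $U_1U_2$, where $U_1-I_{mn}$ is supported on the block $(m-j,m-j+1)$ and $U_2\in\mathcal U$ vanishes in that block. Then $\Pi'U_1\Pi'^{-1}$ and $M_j(0)U_2M_j(0)$ both lie in $\mathcal U$.

By induction, the coefficient of the EGFP lies in $\mathcal U\Pi\mathcal U$. So it has the same lower bandwidth as $\Pi$. The same argument with block lower triangular matrices applies to the upper bandwidth. Thus $\Pi$ has bandwidth at most $w$.

Exchanging adjacent rows or columns of a permutation matrix so as to create an inversion does not decrease its bandwidth. Indeed, for $x<y$,
$$\max(|x-i|,\,|y-i-1|)\le\max(y-i,\ i+1-x).$$
Hence the permutation defined by the middle part of $\theta$, coming from $\sigma$ or $\tau$, also has bandwidth at most $w$. A run with $r$ elements moves one token through $r$ positions. The token cannot return, since no index is repeated in $\sigma$ or $\tau$. Therefore $r\le w$. $\square$
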